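\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{{\mathbb R}}
\def\n{{\mathbf n}}
\numberwithin{equation}{section}

\title[Optimal transportation between convex hypersurfaces]{Optimal transportation between convex hypersurfaces of bounded geometry in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M,N$ be smooth closed convex hypersurfaces of $\R^{n+1}$ with principal curvatures in $[1/q,q]$, $q\ge2$, one of which has a $q$-Lipschitz second fundamental form. We prove that if $n\geq q^K$, where $K$ is an absolute constant, then the quadratic Monge problem from $M$ to $N$ is solved by a homeomorphism for all probability densities $f,g$ such that
$$\frac{\sup f}{\inf f}\cdot\frac{\sup g}{\inf g}\le \exp(n/q^K).$$
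Neither the hypersurfaces nor the measures have to be close to each other. A power lower bound on $n$ and an exponential upper bound on the oscillation are both necessary. If both second fundamental forms are $q$-Lipschitz, and if $\log f,\log g$ are smooth with first and second derivatives bounded by $n/q^K$, the optimal map is bi-Lipschitz with constants independent of $n$.
\end{abstract}

\maketitle

Let $\Omega,\Lambda\subset\R^{n+1}$, $n\ge2$, be bounded convex open sets whose boundaries $M$ and $N$ are smooth and have positive principal curvatures. We denote by $n_M,n_N$ the outer unit normals and by $d\sigma$ the area measures. We consider probability measures $\mu=f\,d\sigma$ on $M$ and $\nu=g\,d\sigma$ on $N$, where $f,g$ are Borel functions bounded away from $0$ and $\infty$, and we set
$$\kappa:=\frac{\sup f}{\inf f}\cdot\frac{\sup g}{\inf g}.$$
A plan is a measure $\gamma$ on $M\times N$ with marginals $\mu$ and $\nu$. It is optimal if it minimizes $\int\frac12|x-y|^2d\gamma$ or, equivalently, maximizes $\int x\cdot y\,d\gamma$. Kantorovich duality (see \cite{V}) provides continuous potentials $u:M\to\R$ and $v:N\to\R$ with
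\begin{equation}\label{dual}
u(x)=\max_{y\in N}\bigl(x\cdot y-v(y)\bigr),\qquad v(y)=\max_{x\in M}\bigl(x\cdot y-u(x)\bigr),
\end{equation}
such that the optimal plans are exactly the plans supported in the compact set
$$\Gamma:=\{(x,y)\in M\times N:\ u(x)+v(y)=x\cdot y\}.$$

The question we study is whether an optimal plan is induced by a map, that is, whether it solves the Monge problem. Gangbo and McCann \cite{GM} proved that the optimal plan is unique and is carried by two graphs, and that both graphs may be needed. On spheres, the H\"older continuity of the two branches was studied by McCann and Sosio \cite{MS}.

Humbert and Molinet \cite{HM} showed that one graph suffices if each function $x\mapsto u(x)-x\cdot y$, $y\in N$, has only two critical points, and that this is equivalent to the $C^1$ regularity of its maximum value as a function of $y$. This condition bears on the unknown $u$. It is also not necessary: it fails for the identity map of an ellipsoid with semi-axes $2,1,\dots,1$. Conditions on the data have been obtained when $M=N$. On the unit sphere, Kitagawa and Warren \cite{KW} obtain a diffeomorphism between smooth densities if the Wasserstein distance $W_2(\mu,\nu)$ is small, or if $\|\nabla\log f\|_\infty+\|\nabla\log g\|_\infty<(n-1)\omega_0/\pi$, where $\omega_0e^{\omega_0}=2$. Jeong and Kitagawa \cite{JK} obtain a continuous optimal map on any $C^1$ convex boundary, again for small $W_2(\mu,\nu)$.

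We show that in high dimension no closeness assumption is needed, either on the measures or on the shapes. Let $b_M(x)$ be the second fundamental form of $M$, seen as the symmetric endomorphism of $\R^{n+1}$ which equals $dn_M$ on $T_xM$ and vanishes on $n_M(x)$. All norms of tensors are operator norms. For $q\ge1$, consider the conditions
\begin{itemize}
\item[$(A_q)$] the principal curvatures of $M$ lie in $[1/q,q]$;
\item[$(B_q)$] $\|b_M(x)-b_M(x')\|\le q|x-x'|$ for all $x,x'\in M$,
\end{itemize}
and the same conditions for $N$. Our main result is the following.

\begin{theorem}\label{main}
There is an absolute constant $K$ with the following property. Let $q\ge2$. Assume that $M$ and $N$ satisfy $(A_q)$, that at least one of them satisfies $(B_q)$, and that
$$n\ge q^K,\qquad \kappa\le\exp(n/q^K).$$
Then the support of the optimal plan is the graph of a homeomorphism $T:M\to N$, and
$$n_M(x)\cdot n_N(T(x))\ge q^{-K}\quad\hbox{for all }x\in M.$$
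\end{theorem}

The parameter $q$ may thus grow like a small power of $n$. For example, for large $n$ the theorem applies to any two ellipsoids, in any position, whose semi-axes lie between $1$ and a small power of $n$. For regular densities we also obtain a dimension-free estimate, in the spirit of Caffarelli's contraction theorem \cite{C}.

\begin{theorem}\label{lip}
The constant $K$ can be chosen so that, under the assumptions of Theorem \ref{main}, the following holds when $f$ and $g$ are smooth.
\begin{enumerate}
\item The map $T$ is a smooth diffeomorphism.
\item If both $M$ and $N$ satisfy $(B_q)$, and if the gradients and Hessians of $\log f$ and $\log g$ have norm at most $n/q^K$, then for all $x,x'\in M$,
$$q^{-K}|x-x'|\le|T(x)-T(x')|\le q^K|x-x'|.$$
\end{enumerate}
\end{theorem}

The last theorem shows that the two numerical assumptions of Theorem \ref{main} have the right form, and it identifies the critical exponential rate in the round limit. Let $a_n$ be the proportion of the area of $S^n$ contained in a cap of radius $\pi/4$. Recall that $a_n^{-2/n}\to2$ as $n\to\infty$.

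\begin{theorem}\label{sharp}
\begin{enumerate}
\item For all $M,N$ satisfying $(A_q)$, there are smooth positive densities with $\kappa\le q^{4n}a_n^{-2}$ for which no optimal plan is induced by a map.
\item For all large $n$, there are $M,N$ satisfying $(A_q)$ and $(B_q)$ with $q=O(n^2)$ such that, for constant densities, no optimal plan is induced by a map.
\item For every $\beta\in(1,2)$ there are $q>1$ and $n_0$ with the following property. If $n\ge n_0$, if $M,N$ satisfy $(A_q)$ and if $\kappa\le\beta^n$, then the support of the optimal plan is the graph of a homeomorphism.
\end{enumerate}
\end{theorem}

We have not tried to compute $K$, and we do not know whether $(B_q)$ can be dropped altogether in Theorem \ref{main}.

Let us describe the proof. Let $H$ be the support function of $\Lambda$. One always has $u(x)-u(x')\le H(x-x')$, and we look at the maximum on $M\times M$ of
$$Z_P(x,x'):=u(x)-u(x')-P\,H(x-x')$$
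for a number $P$ slightly smaller than $1$. There are three observations.
\begin{enumerate}
\item If the normals at some pair of $\Gamma$ form an obtuse or almost right angle, then the maximum is positive, and it is attained at two points $x,x'$ whose distance is bounded below independently of $n$.
\item At these two points, $u$ satisfies opposite Monge--Amp\`ere inequalities, even if mass splits elsewhere.
\item Up to a controlled linear change of variables, the transport stretches more at $x'$ than at $x$ by a fixed factor \emph{in every direction}. This forces $\kappa$ to be exponentially large.
\end{enumerate}
The second observation develops a remark of \cite{HM}, that a maximum point of $u(x)-x\cdot y$ has only one image. Maximizing a function of two points is a classical way to estimate a modulus of continuity \cite{IL,AC}. A two-point comparison is also used in \cite{G} to obtain dimension-free bounds for Brenier maps. Theorem \ref{lip} follows from the maximum principle of Ma, Trudinger and Wang \cite{MTW}, in which we keep track of the dimension, and from a continuity method as in \cite{KW}.

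\section{Proof of Theorem \ref{main}}

\subsection{Notations and Preliminaries}\label{prelim}
In this subsection and the next one, $n\ge2$ and $q\ge1$ are arbitrary, and we only assume that $M$ and $N$ satisfy $(A_q)$. For a symmetric form $B$ we write $B[\xi]=B(\xi,\xi)$.

By Blaschke's rolling theorem (see \cite[Section 3.2]{S}), at each point of $M$ the inner tangent ball of radius $1/q$ is contained in $\overline\Omega$, and the one of radius $q$ contains $\overline\Omega$. Hence, for $x,z\in M$,
\begin{equation}\label{roll}
\frac{|x-z|^2}{2q}\le(x-z)\cdot n_M(x)\le\frac q2|x-z|^2,\qquad |n_M(x)-n_M(z)|\le q|x-z|.
\end{equation}
For the last inequality, note that $z+(n_M(x)-n_M(z))/q\in\overline\Omega$, which gives $|n_M(x)-n_M(z)|^2\le2q(x-z)\cdot n_M(x)$. The same facts hold for $N$.

Translating $N$ does not change the problem. We put the origin at the center of one of the balls of radius $1/q$ tangent to $N$ from inside, so that
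\begin{equation}\label{balls}
B(0,1/q)\subset\Lambda\subset B(0,2q-1/q).
\end{equation}
The function $H(\xi)=\max_{y\in N}\xi\cdot y$ is subadditive and smooth outside $0$, and $\nabla H(\xi)$ is the point of $N$ with normal $\xi/|\xi|$. Moreover,
\begin{equation}\label{H}
|\xi|/q\le H(\xi)\le2q|\xi|,\qquad 0\le D^2H(\xi)\le\frac q{|\xi|}\,\mathrm{Id},\qquad D^2H(\xi)\xi=0.
\end{equation}

A line directed by a unit vector $a$ contains at most one point of $N$ at which $a\cdot n_N>0$. We call it the \emph{exit point} of the line. It exists exactly when the line meets $\Lambda$. We use the same terminology for $M$.

Set $\ell_y(x)=x\cdot y$, $\Gamma(x)=\{y:(x,y)\in\Gamma\}$ and $\Gamma^{-1}(y)=\{x:(x,y)\in\Gamma\}$. By \eqref{dual}, these sets are nonempty, and $(x,y)\in\Gamma$ if and only if $x$ minimizes $u-\ell_y$ on $M$. The next lemma is due to Gangbo and McCann \cite{GM}. We include a short proof.

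\begin{lemma}\label{gm}
\begin{enumerate}
\item Let $y$ belong to the convex hull of $\Gamma(x)$, and assume that $y^+=y+h\,n_M(x)\in N$ with $h\ge0$. Then
\begin{equation}\label{growth}
u(z)-u(x)\ge(z-x)\cdot y^++\frac h{2q}|z-x|^2\quad\hbox{for all }z\in M.
\end{equation}
In particular, $y^+\in\Gamma(x)$.
\item The functions $u,v$ are $C^1$, and
$$\Gamma(x)\subset\nabla u(x)+\R\,n_M(x),\qquad\Gamma^{-1}(y)\subset\nabla v(y)+\R\,n_N(y).$$
\item If $n_M(x)\cdot n_N(y)>0$ on $\Gamma$, then $\Gamma$ is the graph of a homeomorphism and is the support of the unique optimal plan.
\end{enumerate}
\end{lemma}

\begin{proof}
Point (1) follows from $u(z)-u(x)\ge(z-x)\cdot y$ and \eqref{roll}.

For (2), suppose that $y_0,y_1\in\Gamma(x)$ have different projections on $T_xM$. Push the middle half of the segment $[y_0,y_1]$ in the direction $n_M(x)$ until it reaches $N$. This gives a nonconstant curve of points $y^+$ satisfying \eqref{growth} with $h\ge h_0>0$. If $(z,y)\in\Gamma$ and $|y-y^+|\le r$, then \eqref{growth} and $u(z)-u(x)\le(z-x)\cdot y$ give $|z-x|\le2qr/h_0$. So the $r$-neighborhood of the curve, whose $\nu$-measure is at least of order $r^{n-1}$, receives all its mass from a set whose $\mu$-measure is at most of order $r^n$. This is impossible for small $r$. Thus all the functions $\ell_y-v(y)$ achieving the maximum in \eqref{dual} at $x$ have the same differential on $T_xM$. Since $\Gamma$ is compact, $u$ is $C^1$. The argument for $v$ is the same.

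In case (3), each of $\Gamma(x)$ and $\Gamma^{-1}(y)$ is reduced to the exit point of the line given by (2). The compact set $\Gamma$ is therefore the graph of a homeomorphism. It carries only one plan, whose support is $\Gamma$ because $\mu$ has full support.
\end{proof}

Let $\zeta$ be a $C^1$ function on an open subset of $M$. When the line $\nabla\zeta(z)+\R\,n_M(z)$ meets $\Lambda$, which is an open condition, we denote by $T_\zeta(z)$ its exit point. It depends smoothly on $(z,\nabla\zeta(z))$. If $\zeta$ is $C^2$, we set
$$w_\zeta=n_M\cdot n_N(T_\zeta)>0,\qquad W_\zeta=\nabla^2\zeta+(T_\zeta\cdot n_M)\,b_M .$$
The form $W_\zeta(z)$ on $T_zM$ is the Hessian of $\zeta-\ell_{T_\zeta(z)}$ at its critical point $z$. Differentiating $T_\zeta=\nabla\zeta+(T_\zeta\cdot n_M)n_M$, we see that $W_\zeta$ is also the composition of $dT_\zeta$ with the orthogonal projection from $T_{T_\zeta(z)}N$ to $T_zM$. This projection has singular values $1,\dots,1,w_\zeta$. The Jacobian of $T_\zeta$ is therefore $|\det W_\zeta|/w_\zeta$.

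\begin{lemma}\label{visc}
Let $\zeta$ be $C^2$ near $z\in M$, and assume that $y=T_\zeta(z)$ is defined.
\begin{enumerate}
\item If $u-\zeta$ has a local maximum at $z$ and $\Gamma(z)=\{y\}$, then $W_\zeta(z)\ge0$ and $\det W_\zeta(z)\ge w_\zeta(z)\inf f/\sup g$.
\item If $u-\zeta$ has a local minimum at $z$, $\Gamma^{-1}(y)=\{z\}$ and $W_\zeta(z)>0$, then $\det W_\zeta(z)\le w_\zeta(z)\sup f/\inf g$.
\end{enumerate}
\end{lemma}

\begin{proof}
Adding to $\zeta$ a constant and $\pm|\cdot-z|^4$, we may assume that the extremum is $0$ and is strict on a small closed coordinate ball $U$ centered at $z$.

(1) The function $\zeta-\ell_y$ lies above $u-\ell_y$ on $U$ and touches it at its minimum point $z$, so $W_\zeta(z)\ge0$. The sets $U_t=U\cap\{u>\zeta-t\}$ shrink to $z$ as $t\downarrow0$. Let $z_0\in U_t$ and $y_0\in\Gamma(z_0)$. The function $\ell_{y_0}-v(y_0)-\zeta$ is at most $u-\zeta$, with equality at $z_0$. Its maximum on $U$ is thus attained at some $z_1\in U_t$. For small $t$ this point is interior, so $y_0\in\nabla\zeta(z_1)+\R\,n_M(z_1)$. By compactness of $\Gamma$, the pair $(z_1,y_0)$ is close to $(z,y)$, and hence $y_0$ is the exit point $T_\zeta(z_1)$. It follows that
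$$\inf f\cdot\sigma(U_t)\le\mu(U_t)\le\nu(T_\zeta(U_t))\le\sup g\int_{U_t}\frac{|\det W_\zeta|}{w_\zeta}\,d\sigma .$$
We divide by $\sigma(U_t)$ and let $t\to0$.

(2) Since $W_\zeta(z)>0$, we may shrink $U$ so that, for every $z_0\in U$, the function $\zeta-\ell_{T_\zeta(z_0)}$ is strictly convex in the coordinates of $U$. Its only minimum point in $U$ is $z_0$, and in particular $T_\zeta$ is injective on $U$. Now let $U_t=U\cap\{u<\zeta+t\}$, and take $z_0\in U_t$, $y_0=T_\zeta(z_0)$ and $z_1\in\Gamma^{-1}(y_0)$. For small $t$ we have $z_1\in U$, by compactness of $\Gamma$. Then
$$u(z_1)-u(z_0)\le(z_1-z_0)\cdot y_0\le\zeta(z_1)-\zeta(z_0),$$
so that $z_1\in U_t$. Thus $\nu(T_\zeta(U_t))\le\mu(U_t)$. We change variables and let $t\to0$ as before.
\end{proof}

\subsection{Properties of $Z_P$}\label{ZP}
Fix $0<P<1$. We begin with two bounds. For $y\in\Gamma(x)$ we have $u(x)-u(x')\le(x-x')\cdot y\le H(x-x')$, and so
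\begin{equation}\label{upper}
Z_P(x,x')\le2q(1-P)|x-x'|.
\end{equation}
On the other hand, let $(x_0,y_0)\in\Gamma$ and let $a$ be a unit vector with $a\cdot n_M(x_0)<0$. There is $t>0$ with $x_0+ta\in M$, and \eqref{roll} and \eqref{dual} give
\begin{equation}\label{lower}
t\ge\frac2q|a\cdot n_M(x_0)|,\qquad Z_P(x_0+ta,x_0)\ge t\bigl(a\cdot y_0-PH(a)\bigr).
\end{equation}

Assume from now on that $\max Z_P>0$, and let $(x,x')$ be a maximum point. Then $x\ne x'$, and we set
$$s=|x-x'|,\quad e=\frac{x-x'}s,\quad\n=n_M(x),\quad\n'=n_M(x'),\quad p=P\,\nabla H(e).$$
By \eqref{roll}, $s\le2q$ and
\begin{equation}\label{angles}
\frac s{2q}\le e\cdot\n\le\frac{qs}2,\qquad\frac s{2q}\le-e\cdot\n'\le\frac{qs}2,\qquad|\n-\n'|\le qs .
\end{equation}
By \eqref{balls} and convexity, $B(p,(1-P)/q)\subset\Lambda$. There are thus unique $\lambda,\lambda'>0$ such that
$$y:=p+\lambda\n\in N,\qquad y':=p+\lambda'\n'\in N.$$
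Finally, let $\Pi:T_{x'}M\to T_xM$ be the projection parallel to $e$:
\begin{equation}\label{Pi}
\Pi\xi=\xi-\frac{\xi\cdot(\n-\n')}{e\cdot\n}\,e,\qquad|\det\Pi|=\frac{|e\cdot\n'|}{e\cdot\n}\ge q^{-2}.
\end{equation}
The determinant is computed by projecting both tangent spaces onto $e^\perp$.

\begin{proposition}\label{maxpt}{\em (Properties of the maximum points)}
\begin{enumerate}
\item One has $T_u(x)=y$ and $T_u(x')=y'$. For $z$ near $x$, $\Gamma(z)=\{T_u(z)\}$. For $z$ near $x'$, $\Gamma^{-1}(T_u(z))=\{z\}$.
\item One has
$$\frac{1-P}q\le\lambda\le\frac{4q^2(1-P)}s,\qquad\n\cdot n_N(y)\ge\frac s{4q^3}.$$
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Since $(x,x')$ is critical, $\nabla u(x)$ and $\nabla u(x')$ are the projections of $p$ on $T_xM$ and $T_{x'}M$. Hence $T_u(x)=y$ and $T_u(x')=y'$. By Lemma \ref{gm}, $T_u(z)\in\Gamma(z)$ wherever $T_u$ is defined.

Another point of $\Gamma(x)$ would have the form $p-t\n$ with $t>0$. This would give
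$$u(x)-u(x')\le(x-x')\cdot(p-t\n)\le PH(x-x'),$$
contradicting $Z_P(x,x')>0$. Another point of $\Gamma^{-1}(y')$ would have the form $x''=x'-t\,n_N(y')$ with $t>0$, because $\n'\cdot n_N(y')>0$. Then
$$u(x')-u(x'')=(x'-x'')\cdot y'=H(x'-x''),$$
and the subadditivity of $H$ would give
$$Z_P(x,x'')\ge Z_P(x,x')+(1-P)H(x'-x''),$$
contradicting maximality. So $\Gamma(x)=\{y\}$ and $\Gamma^{-1}(y')=\{x'\}$.

By compactness of $\Gamma$, it follows that $n_M\cdot n_N>0$ at all pairs of $\Gamma$ whose first point is near $x$ or whose second point is near $y'$. As a line has at most one exit point, this proves (1).

(2) The inclusion $B(p,(1-P)/q)\subset\Lambda$ gives
$$\lambda\,\n\cdot n_N(y)=(y-p)\cdot n_N(y)\ge(1-P)/q.$$
Moreover, $\lambda s/(2q)\le(y-p)\cdot e\le(1-P)H(e)\le2q(1-P)$. These two inequalities imply (2).
\end{proof}

The next proposition is the place where the dimension enters.

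\begin{proposition}\label{key}{\em (Comparison of the two Jacobians)}
Let $\theta>1$ be such that, for all unit vectors $\xi\in T_{x'}M$,
\begin{equation}\label{cond}
\frac{Pq(\theta-1)^2}s+\theta^2\lambda\,b_M(x)[\Pi\xi]<\lambda'\,b_M(x')[\xi].
\end{equation}
Then
$$\kappa\ge\frac s{4q^7}\,\theta^{2n}.$$
\end{proposition}

\begin{proof}
Write $b=b_M(x)$, $b'=b_M(x')$ and $\Phi(z,z')=PH(z-z')$. The Hessian of $\Phi$ on $M\times M$ at $(x,x')$ is
$$\nabla^2\Phi[(\eta,\xi)]=P\,D^2H(x-x')[\eta-\xi]-(p\cdot\n)\,b[\eta]+(p\cdot\n')\,b'[\xi].$$
Let $\varepsilon>0$. We apply the theorem on sums \cite[Theorem 3.2]{CIL}, in normal coordinates at $x$ and $x'$, to the maximum of $u(z)-u(z')-\Phi(z,z')$. It provides symmetric forms $X$ on $T_xM$ and $X'$ on $T_{x'}M$ such that
$$X[\eta]-X'[\xi]\le\nabla^2\Phi[(\eta,\xi)]+\varepsilon(|\eta|^2+|\xi|^2).$$
It also provides points $x_k\to x$, $x'_k\to x'$ and $C^2$ functions $\zeta_k,\zeta'_k$ such that $u-\zeta_k$ has a local maximum at $x_k$, $u-\zeta_k'$ has a local minimum at $x_k'$, $\nabla^2\zeta_k(x_k)\to X$ and $\nabla^2\zeta'_k(x'_k)\to X'$.

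Since $u$ is $C^1$, we have $T_{\zeta_k}(x_k)=T_u(x_k)\to y$ and $T_{\zeta'_k}(x'_k)=T_u(x'_k)\to y'$. Therefore
$$W_{\zeta_k}(x_k)\to W:=X+(y\cdot\n)b,\qquad W_{\zeta'_k}(x'_k)\to W':=X'+(y'\cdot\n')b',$$
and
$$W[\eta]-W'[\xi]\le P\,D^2H(x-x')[\eta-\xi]+\lambda b[\eta]-\lambda'b'[\xi]+\varepsilon(|\eta|^2+|\xi|^2).$$
Take $|\xi|=1$ and $\eta=\theta\Pi\xi$. Then $\eta-\xi$ equals $(\theta-1)\xi$ modulo $e$. By \eqref{H}, the first term on the right is at most $Pq(\theta-1)^2/s$. If $\varepsilon$ is small enough, \eqref{cond} yields
\begin{equation}\label{order}
\theta^2\,W[\Pi\xi]<W'[\xi]\quad\hbox{for all }\xi\ne0 .
\end{equation}

By Proposition \ref{maxpt}, Lemma \ref{visc}(1) applies at $x_k$ for large $k$. In the limit,
$$W\ge0,\qquad\det W\ge\frac s{4q^3}\,\frac{\inf f}{\sup g}.$$
Now \eqref{order} shows that $W'>0$. So Lemma \ref{visc}(2) applies at $x'_k$ for large $k$, and gives $\det W'\le\sup f/\inf g$. Finally, \eqref{order} and \eqref{Pi} give $\det W'\ge q^{-4}\theta^{2n}\det W$. The proposition follows.
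\end{proof}

\subsection{Proof of Theorem \ref{main}}
In this subsection and in Section \ref{seclip}, $q\ge2$. The letters $C,C_1,\dots$ denote quantities $q^k$, and $c,c_1,\dots$ denote quantities $q^{-k}$, where $k>0$ is an absolute constant. In particular, they do not depend on $n$ or $P$. The values of $c$ and $C$ may change from line to line, and $O(t)$ stands for a quantity of norm at most $Ct$.

The statement of the theorem is symmetric in $M$ and $N$, so we may assume that $M$ satisfies $(B_q)$. We keep the notations of Subsection \ref{ZP}. The following lemma will allow us to check \eqref{cond}.

\begin{lemma}\label{geom}
There are $C_1$ and $c_1$ such that:
\begin{enumerate}
\item $b_M(x)[\Pi\xi]\le(1+C_1s)\,b_M(x')[\xi]$ for all $\xi\in T_{x'}M$;
\item if $\lambda\le c_1$, then $\lambda'\ge\lambda+c_1s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $B=b_M(x')$. Pull back by the Gauss map a shortest arc from $\n'$ to $\n$. This gives a path $\alpha$ in $M$ from $x'$ to $x$, of length at most $Cs$. Integrating $dn_M=b_M$ along $\alpha$ and using $(B_q)$, we obtain
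$$\n-n_M(\alpha(t))=B(x-\alpha(t))+O(s^2).$$
In particular, $\n-\n'=sBe+O(s^2)$. Since $\dot\alpha\perp n_M(\alpha)$, we also have
$$s\,e\cdot\n=\int\dot\alpha\cdot\bigl(\n-n_M(\alpha)\bigr)\,dt=\frac{s^2}2B[e]+O(s^3).$$
Let $|\xi|=1$ and write $\Pi\xi=\xi-re$. By \eqref{angles} and \eqref{Pi}, $|r|\le2q^2$ and $r\,e\cdot\n=\xi\cdot(\n-\n')$. The two expansions give $rB[e]=2Be\cdot\xi+O(s)$. Hence
$$b_M(x)[\Pi\xi]=B[\xi]+r\bigl(rB[e]-2Be\cdot\xi\bigr)+O(s)=B[\xi]+O(s).$$
Since $B[\xi]\ge1/q$, this proves (1).

(2) By Proposition \ref{maxpt}(2), $|y-\nabla H(e)|\le\lambda+2q(1-P)\le C\lambda$. The normal to $N$ at $\nabla H(e)$ is $e$, so $|n_N(y)-e|\le C\lambda$. For $t>0$, write
$$p+(\lambda+t)\n'=y+\eta,\qquad\eta=\lambda(\n'-\n)+t\n'.$$
By \eqref{angles}, $\eta\cdot e\le-(\lambda+t)s/(2q)$ and $|\eta|\le q\lambda s+t\le C(\lambda+t)$. Therefore
\begin{align*}
\eta\cdot n_N(y)+\frac q2|\eta|^2&\le\eta\cdot e+C(\lambda+|\eta|)|\eta|\\
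&\le(\lambda+t)\Bigl(-\frac s{2q}+C\lambda s+Ct\Bigr).
\end{align*}
For a suitable $c_1$, this is negative when $\lambda\le c_1$ and $t=c_1s$. Then $y+\eta$ belongs to the inner tangent ball of radius $1/q$ at $y$, and hence to $\Lambda$. This means that $\lambda'\ge\lambda+t$.
\end{proof}

We can now prove the theorem. Let $P=1-\delta^2$, where $\delta\in(0,1)$ will be chosen below as a negative power of $q$. Suppose that some $(x_0,y_0)\in\Gamma$ satisfies
\begin{equation}\label{bad}
n_M(x_0)\cdot n_N(y_0)\le\frac\delta{4q}.
\end{equation}
The angle between these normals is at least $\frac\pi2-\frac\delta{2q}$. Rotating $n_N(y_0)$ away from $n_M(x_0)$ if necessary, we find a unit vector $a$ with
$$|a-n_N(y_0)|\le\frac\delta q,\qquad a\cdot n_M(x_0)\le-\frac\delta{4q}.$$
The tangent ball of radius $q$ at $y_0$ contains $\Lambda$, so $H(a)\le a\cdot y_0+\frac q2|a-n_N(y_0)|^2$. It follows that
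$$a\cdot y_0-PH(a)\ge\delta^2H(a)-\frac{\delta^2}{2q}\ge\frac{\delta^2}{2q}.$$
By \eqref{lower}, $\max Z_P\ge\delta^3/(4q^3)>0$. At a maximum point, \eqref{upper} and Proposition \ref{maxpt}(2) then give
$$s\ge\frac\delta{8q^4},\qquad\lambda\le32q^6\delta .$$

Let $\theta=1+\varepsilon s$ with $0<\varepsilon\le1$. Since $s\le2q$, we have $\theta^2(1+C_1s)\le1+C_2s$. If $32q^6\delta\le c_1$, Lemma \ref{geom} and the bound $b_M(x')[\xi]\ge1/q$ show that the left-hand side of \eqref{cond} minus its right-hand side is at most
$$\bigl(q^2\varepsilon^2+32q^6C_2\,\delta-c_1\bigr)\,s\,b_M(x')[\xi].$$
We fix $\varepsilon$ and $\delta$, both negative powers of $q$ with absolute exponents, so small that this is negative. Proposition \ref{key} gives $\kappa\ge q^{-k}(1+q^{-k})^{2n}$ for an absolute constant $k$, and thus
$$\log\kappa\ge nq^{-k}-q^k.$$
If $K\ge2k+2$ and $n\ge q^K$, the right-hand side is larger than $n/q^K$, contrary to our assumption. Hence no pair of $\Gamma$ satisfies \eqref{bad}. We enlarge $K$ so that $q^{-K}\le\delta/(4q)$, and Theorem \ref{main} follows from Lemma \ref{gm}(3). \qed

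\section{Proof of Theorem \ref{lip}}\label{seclip}

\subsection{Properties of smooth potentials}
Suppose that $f,g,u$ are smooth and that $n_M\cdot n_N>0$ on $\Gamma$. Then $T=T_u$ is a smooth homeomorphism sending $\mu$ to $\nu$. With $W=W_u\ge0$ and $w=w_u$, the change of variables formula reads
\begin{equation}\label{MA}
\det W=w\,\frac f{g\circ T}.
\end{equation}
In particular $W>0$, and $T$ is a diffeomorphism.

\begin{proposition}\label{c2}{\em (Properties of the largest eigenvalue)}
In this situation, assume that $M$ and $N$ satisfy $(A_q)$ and $(B_q)$, that $w\ge1/q$, and that the gradients and Hessians of $\log f$ and $\log g$ have norm at most $L$. Let $\rho$ be the maximum over $M$ of the largest eigenvalue of $W$. Then either $\rho\le C$ or, at a point where $\rho$ is attained,
\begin{equation}\label{trace}
\operatorname{tr}W^{-1}\le C\Bigl(1+L+\frac n\rho\Bigr).
\end{equation}
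\end{proposition}

\begin{proof}
We use a local orthonormal frame $(e_i)$ of $M$, and all sums are written explicitly. Let $T_i$ and $T_{ik}=T_{ki}$ be the covariant derivatives of the $\R^{n+1}$-valued function $T$. Set $b=b_M$, $m=n_N\circ T$ and $\tau_i=T_i\cdot n_M$. Recall that $W_{ij}=T_i\cdot e_j$ and $T_i\cdot m=0$. Differentiating these three relations gives
\begin{equation}\label{struct}
\begin{gathered}
W_{ij;k}=T_{ik}\cdot e_j-\tau_ib_{jk},\qquad\tau_{i;k}=T_{ik}\cdot n_M+\sum_jW_{ij}b_{jk},\\
T_{ik}\cdot m=-b_N(T_i,T_k).
\end{gathered}
\end{equation}
By the first identity and the symmetry of $W$, the tensor $W_{ij;k}-\tau_kb_{ij}$ is totally symmetric.

We work at a point where $\rho$ is attained, with $W$ diagonal and $W_{11}=\rho$. We may assume that $\rho\ge1$. At this point, $W_{11;j}=0$ and $W_{11;ii}\le0$. Since $w\ge1/q$,
$$W_{ii}\le|T_i|\le qW_{ii},\qquad|\tau|\le\|dT\|\le q\rho .$$
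Put $V_i=\sum_jW_{ii;j}e_j$, so that $V_1=0$. The total symmetry gives $T_{ii}\cdot e_j=W_{ii;j}-\tau_jb_{ii}+2\tau_ib_{ij}$. The component of $T_{ii}$ tangent to $M$ is thus $V_i+O(\rho)$. By the last two identities of \eqref{struct},
\begin{equation}\label{tau}
w\,\tau_{i;i}=-b_N[T_i]-m\cdot V_i+O(\rho),\qquad|T_{11}|\le C\rho^2 .
\end{equation}

The total symmetry also gives
$$W_{11;i}=W_{1i;1}+\tau_ib_{11}-\tau_1b_{1i},\qquad W_{ii;1}=W_{1i;i}+\tau_1b_{ii}-\tau_ib_{1i}.$$
We differentiate the first relation along $e_i$ and the second along $e_1$, and subtract. The terms containing $\nabla b$ are $O(\rho)$ by $(B_q)$. By the Ricci identity and the Gauss equation, $W_{1i;1i}-W_{1i;i1}=O(\rho)$. By \eqref{struct}, $\tau_{i;1}-\tau_{1;i}=(W_{ii}-W_{11})b_{1i}=O(\rho)$. Hence, for each $i$,
\begin{equation}\label{comm}
0\ge W_{11;ii}=W_{ii;11}+b_{11}\tau_{i;i}-b_{ii}\tau_{1;1}+O(\rho).
\end{equation}

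Let $F=\log\det W$. Differentiating, and using the concavity of $\log\det$, we get
$$\sum_i\frac{V_i}{W_{ii}}=\nabla F,\qquad\sum_i\frac{W_{ii;11}}{W_{ii}}\ge F_{;11}.$$
On the other hand, $F=\log(n_M\cdot n_N\circ T)+\log f-\log g\circ T$ by \eqref{MA}. The first two covariant derivatives of $n_M$ and $n_N$ are $O(1)$. The chain rule and the bounds on $dT$ and $T_{11}$ therefore give
$$|\nabla F|+|F_{;11}|\le C(1+L)\rho^2.$$
Next, \eqref{tau} and the inequalities $cW_{ii}^2\le b_N[T_i]\le CW_{ii}^2$ give
$$-\tau_{1;1}\ge c\rho^2-C\rho,\qquad\sum_i\frac{\tau_{i;i}}{W_{ii}}\ge-Cn\rho-C|\nabla F|-C\rho\operatorname{tr}W^{-1}.$$
We divide \eqref{comm} by $W_{ii}$ and sum over $i$. Since $1/q\le b_{ii}\le q$, we obtain
$$0\ge(c\rho^2-C\rho)\operatorname{tr}W^{-1}-Cn\rho-C(1+L)\rho^2,$$
which proves the proposition.
\end{proof}

\subsection{Proof of Theorem \ref{lip}}
Let $K_0$ be the constant obtained in Theorem \ref{main}. We take $K\ge K_0$.

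(1) We may assume that $M$ satisfies $(B_q)$. For $t\in[0,1]$, let $N_t$ be the boundary of $(1-t)\Omega+t\Lambda$. Support functions add, so $N_t$ is smooth and satisfies $(A_q)$. Consider the probability densities $f_t$ on $M$ and $g_t$ on $N_t$ proportional to $f^t$ and $(g\circ n_N^{-1}\circ n_{N_t})^t$. For these densities, $\kappa$ is replaced by $\kappa^t\le\kappa$, so Theorem \ref{main} applies for every $t$. Let $I$ be the set of $t$ for which the corresponding problem has a smooth potential $u_t$. It contains $0$, with $u_0=|x|^2/2$.

Let us show that $I$ is open. Fix $\alpha\in(0,1)$. At $t_0\in I$, the linearization of
$$(u,a)\mapsto\log\det W_u-\log\frac{w_uf_t}{g_t\circ T_u}-a,\qquad(u,a)\in\bigl(C^{2,\alpha}(M)/\R\bigr)\times\R,$$
is $(\dot u,\dot a)\mapsto\mathcal L\dot u-\dot a$, where $\mathcal L$ is elliptic and has no term of order zero. By the strong maximum principle and the Fredholm alternative, this is an isomorphism onto $C^\alpha(M)$. For $t$ near $t_0$ we thus get a zero $(u,a)$ near $(u_{t_0},0)$, and $u$ is smooth by Schauder theory. The map $T_u$ is still a diffeomorphism, and comparing total masses gives $a=0$.

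At $t_0$, each $x$ is the unique minimum point of $u-\ell_{T_u(x)}$ on $M$, and this minimum is nondegenerate. By compactness, this persists for $t$ near $t_0$. Hence $T_u$ is optimal and $u$ is a potential, so $t\in I$.

To see that $I$ is closed, note that $w\ge q^{-K_0}$ for all $t\in I$. Proposition \ref{c2} therefore applies with some larger $q$ and some $L$, both independent of $t$. When \eqref{trace} holds, it bounds all the eigenvalues of $W$ from below at the point considered, and \eqref{MA} then bounds $\rho$ from above. In both cases, $W$ is bounded on $M$ independently of $t$, and so is $W^{-1}$ by \eqref{MA}. The Evans--Krylov and Schauder estimates \cite[Chapters 6 and 17]{GT} bound all the derivatives of $u_t$. Since limits of potentials are potentials, $I$ is closed. Thus $1\in I$, which proves (1).

(2) We apply Proposition \ref{c2} with $q^{K_0}$ in place of $q$ and $L=n/q^K$. The resulting constants do not depend on $K$. Since $f$ and $g$ are probability densities,
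$$\det W\le\frac{\sup f}{\inf g}=\kappa\,\frac{\inf f}{\sup g}\le\kappa\,\frac{\sigma(N)}{\sigma(M)}\le(3q^2)^n.$$
By the arithmetic--geometric mean inequality, $\operatorname{tr}W^{-1}\ge n/(3q^2)$. As $1+L\le2n/q^K$, inequality \eqref{trace} implies
$$\frac1{3q^2}\le C\Bigl(\frac2{q^K}+\frac1\rho\Bigr).$$
If $K$ is a large enough absolute constant, we obtain $\rho\le C$ in all cases, and hence $\|dT\|\le C$. As in the proof of Lemma \ref{geom}, any two points $x,x'$ of $M$ are joined in $M$ by a path of length at most $C|x-x'|$. So $T$ is $C$-Lipschitz for the Euclidean distance. Exchanging $M$ and $N$ gives the same bound for $T^{-1}$, and it remains to enlarge $K$. \qed

\section{Proof of Theorem \ref{sharp}}

\subsection{Examples where mass splits}
Both examples rest on the following obstruction, which comes from the structure theory of \cite{GM}. Compare also \cite[Example 2.13]{JK}.

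\begin{lemma}\label{split}
Let $E\subset M$ and $E'\subset N$ be Borel sets such that $\mu(E)+\nu(E')>1$ and $n_M\cdot n_N<0$ on $E\times E'$. Then no optimal plan is induced by a map.
\end{lemma}

\begin{proof}
Every plan gives positive mass to $E\times E'$. Suppose that an optimal plan is induced by a map $T$. By Lusin's theorem, there is a compact set $S\subset E$ of positive area on which $T$ is continuous and $T(x)\in\Gamma(x)\cap E'$. For $x\in S$, let $T^+(x)=T(x)+h(x)n_M(x)$ be the exit point of the line $T(x)+\R\,n_M(x)$. The function $h$ is continuous and $h\ge h_0>0$ on $S$.

By \eqref{growth}, $\Gamma^{-1}(T^+(x))=\{x\}$. Since $T(x)\ne T^+(x)$, the plan gives no mass to $M\times T^+(S)$, that is, $\nu(T^+(S))=0$. But adding the inequalities \eqref{growth} for $(x,z)$ and $(z,x)$ gives $|T^+(x)-T^+(z)|\ge h_0|x-z|/q$ on $S$. So $T^+(S)$ has positive area, a contradiction.
\end{proof}

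Fix a unit vector $a$. To prove (1), take
$$E=\{n_M\cdot a>1/\sqrt2\},\qquad E'=\{n_N\cdot a<-1/\sqrt2\}.$$
Then $n_M\cdot n_N<0$ on $E\times E'$. The Gauss maps have Jacobians in $[q^{-n},q^n]$, so each of these sets carries a proportion at least $1/k$ of the total area, where $k=q^{2n}/a_n$. A probability density proportional to $k$ on $E$ and to $1$ elsewhere gives $\mu(E)>1/2$. This strict inequality survives a smoothing which keeps $\sup f/\inf f\le k$. We do the same on $N$. Then $\kappa\le k^2$, and Lemma \ref{split} applies.

To prove (2), we smooth an asymmetric lens. Fix a smooth convex function $\chi_1\ge0$ equal to $\max(2t,-3t)$ for $|t|\ge1$. Let $\delta=\varepsilon/n$, where $\varepsilon>0$ is a small absolute constant, and let $\chi(t)=\delta\chi_1(t/\delta)$. Set
$$G(x)=|x|^2+2\chi(x\cdot a),\qquad M=\{G=1\},\qquad N=-M.$$
In this example, the implied constants are absolute. On $M$ we have $|x|\le1$ and $x\cdot\nabla G\ge1-G(0)$, so $|\nabla G|$ lies between two positive absolute constants. Moreover, $D^2G\ge2\,\mathrm{Id}$, $\|D^2G\|=O(\delta^{-1})$ and $\|D^3G\|=O(\delta^{-2})$. Thus $(A_q)$ and $(B_q)$ hold with $q=O(\delta^{-2})$.

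The set $E=M\cap\{x\cdot a\ge\delta\}$ is a cap of the sphere $|x+2a|^2=5$, and $n_M\cdot a\ge2/\sqrt5>1/\sqrt2$ on it. It is a graph over the ball $|z|^2\le1-4\delta-\delta^2$ of $a^\perp$, with area element $\sqrt{5/(5-|z|^2)}\,dz$. If $\omega_n$ is the volume of the unit ball of $\R^n$, we get
$$\sigma(E)/\omega_n\to e^{-2\varepsilon}\sqrt5/2\quad\hbox{as }n\to\infty.$$
Similarly, $M\cap\{x\cdot a\le-\delta\}$ lies on the sphere $|x-3a|^2=10$ and has area at most $\omega_n\sqrt{10}/3$. The remaining band has area $O(\delta n\omega_n)=O(\varepsilon\omega_n)$. Now $\sqrt5/2>\sqrt{10}/3$. So for a small fixed $\varepsilon$ and all large $n$, the set $E$ carries more than half of the area of $M$. Lemma \ref{split}, with $E'=-E$, proves (2).

\subsection{Nearly round hypersurfaces}
We finally prove (3). Fix $\theta$ with $\sqrt\beta<\theta<\sqrt2$, and take
$$P=2\sin\frac\pi8,\qquad\hbox{so that}\quad P^2=2-\sqrt2 .$$
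Here $o(1)$ denotes a quantity which tends to $0$ as $q\to1$, uniformly in $n$ and in all the other data. By \eqref{balls}, $H=1+o(1)$ on unit vectors, and every point of $N$ differs from its normal by $o(1)$.

Suppose that some $(x_0,y_0)\in\Gamma$ satisfies $n_M(x_0)\cdot n_N(y_0)\le0$. Choose a unit vector $a$ making an angle at most $\pi/8$ with $n_N(y_0)$ and at least $5\pi/8$ with $n_M(x_0)$. By \eqref{lower}, for $q$ close to $1$,
\begin{equation}\label{roundlow}
\max Z_P\ge P\Bigl(\cos\frac\pi8-P\Bigr)+o(1)=\frac{3\sqrt2-4}2+o(1)>0 .
\end{equation}
We use the notations of Subsection \ref{ZP} at a maximum point. We have $p=Pe+o(1)$, and $|y|$ and $|y'|$ are $1+o(1)$. With \eqref{angles}, this gives $\lambda=\lambda_+(s)+o(1)$ and $\lambda'=\lambda_-(s)+o(1)$, where $\lambda_\pm(s)$ is the positive root of
$$\lambda_\pm^2\pm Ps\lambda_\pm=1-P^2 .$$
The function $\lambda_+$ is decreasing, while $\lambda_-$ and $s\lambda_+(s)$ are increasing. Moreover, $\lambda_+(P)=\sqrt2-1$ and $\lambda_-(P)=1$.

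Since $y\in\Gamma(x)$,
$$\max Z_P\le(x-x')\cdot(y-p)=\tfrac12s^2\lambda_+(s)+o(1).$$
The function $\frac12s^2\lambda_+(s)$ is strictly increasing, and it equals $(3\sqrt2-4)/2$ at $s=P$. Comparing with \eqref{roundlow}, we find
$$s\ge P+o(1),\qquad\lambda\le\sqrt2-1+o(1),\qquad\lambda'\ge1+o(1).$$
By \eqref{angles}, $(\n-\n')/s=e+o(1)$. For unit $\xi$, formula \eqref{Pi} then gives $\Pi\xi=\xi-2(\xi\cdot e)e+o(1)$, and so $|\Pi\xi|=1+o(1)$. The left-hand side of \eqref{cond} minus its right-hand side is therefore at most
$$(\theta-1)^2+\theta^2(\sqrt2-1)-1+o(1)=\theta(\sqrt2\,\theta-2)+o(1).$$
We fix $q>1$ so close to $1$ that this is negative and $s\ge P/2$. Proposition \ref{key} gives $\kappa\ge P\theta^{2n}/(8q^7)$, which exceeds $\beta^n$ for all large $n$. For such $n$, the assumption $\kappa\le\beta^n$ thus forces $n_M\cdot n_N>0$ on $\Gamma$. Lemma \ref{gm}(3) completes the proof. \qed

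\end{document}
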